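\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Spatially Resolved Singular Vector Perturbation under Separable Noise:\\ A Counterexample and a Corrected Theorem via the Noise Resolvent}
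\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Su (arXiv:2507.09013), which gives local variance formulas for the singular vectors of a low-rank matrix observed in separable Gaussian noise. That theorem cannot be proved as stated: one white-noise example contradicts each of its three parts. We prove a corrected theorem under the same assumptions, including non-Gaussian signal vectors and signal strengths that approach the detection threshold. The proof replaces each empirical singular vector by the noise resolvent applied to a vector with independent entries, and then computes second moments. It uses no stochastic calculus, no imported local law, and no earlier result on spiked matrices. For wavelet coefficients, our remainder is smaller than the one originally claimed. For singular vectors, it has the claimed order in the dimension but depends more strongly on the distance to the threshold.
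\end{abstract}

\section{Introduction}

We consider a $p\times n$ observation, with $p$ proportional to $n$, of the form
\begin{equation}\label{eq_model}
\wt S=S+Z,\qquad S=\sum_{i=1}^r d_i\ub_i\vb_i^\top,\qquad Z=\cA^{1/2}\mathcal X\cB^{1/2}.
\end{equation}
The matrix $\mathcal X$ is Gaussian, and $\cA,\cB$ are deterministic covariances. Let $\wt\ub_i,\wt\vb_i$ be the singular vectors of $\wt S$, and put $\Delta\ub_i=\wt\ub_i-\ub_i$ and $\Delta\vb_i=\wt\vb_i-\vb_i$. The question is how large these errors are along prescribed directions, such as the elements of a wavelet basis.

\subsection{Singular Vectors in the Spiked Model}

Benaych-Georges and Nadakuditi \cite{BGN} found the limits of the overlaps $\ub_i^\top\wt\ub_i$ by writing $\wt\ub_i$ in terms of the resolvent of the noise and using the randomness of the signal. Rates were obtained by Ding \cite{Ding} for white noise and by Su and Wu \cite{SW} for separable noise. Bao, Ding and Wang \cite{BDW} determined the fluctuations under white noise.

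Other directions have also been studied. Dobriban, Leeb and Singer \cite{DLS} test the resolvent representation against further vectors, and Leeb \cite{Leeb} computes weighted inner products under white noise. Liu, Wang and Wang \cite{LWW} bound the bias that a variance profile induces in the eigenvectors of strong signals.

\subsection{Motivations}

Su \cite[Theorem 4.2]{Su} states leading-order formulas for $\E(\omega^\top\Delta\ub_i)^2$ and for the mean squared error of a tensor wavelet coefficient. They are used to set the thresholds of a denoising algorithm. The argument runs the noise as a Brownian motion and applies It\^o's formula. It also imports three theorems of \cite{SW}, on outlier locations, overlaps and delocalization, which rest on local laws such as that of \cite{Yang}.

Two steps of this argument fail. First, the It\^o drift is discarded as $O(dt)$ on a time interval of length $1/n$. The drift is a sum of about $n$ terms, and it contributes at leading order. Second, distinct noise singular vectors are treated as independent. When $\cA=I$, the terms evaluated in this way contain a factor $\wt\ub_j^\top\wt\ub_k=0$, yet they are assigned a leading-order value. Proposition~\ref{prop_false} shows that the conclusions themselves are false.

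\subsection{Contributions}

Theorem~\ref{thm_main} gives correct formulas under the hypotheses of \cite{Su}. It rests on one observation. Let $G$ be the resolvent of the symmetric dilation of $Z$, and let $\ub_i^0,\vb_i^0$ be the signal vectors before orthonormalization. Inside the expectations of interest, we may substitute
\begin{equation}\label{eq_idea}
\begin{pmatrix}\wt\ub_i\\ \wt\vb_i\end{pmatrix}\ \longrightarrow\
\begin{pmatrix}\wt\ub_i^0\\ \wt\vb_i^0\end{pmatrix}:=G(s_i)\begin{pmatrix}b_1\ub_i^0\\ b_2\vb_i^0\end{pmatrix},
\qquad
\begin{pmatrix}\ub_i\\ \vb_i\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}\ub_i^0\\ \vb_i^0\end{pmatrix},
\end{equation}
with deterministic scalars $s_i,b_1,b_2$. Given $Z$, the new vectors are linear in independent random variables, and their covariances are linear in $G(s_i)$ and $G'(s_i)$. No individual noise singular vector appears. The estimates needed for $G$ are proved here in full.

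The techniques are known. The representation behind \eqref{eq_idea} is that of \cite{BGN}, and its contour integral form follows \cite{BKYY,Ding}. Combining Gaussian integration by parts with the Poincar\'e inequality is a standard method \cite{PS}, used with a cutoff for outlier problems in \cite{CCHM}. The recursive moment bound is of the kind found in \cite{HKR}. The bound on $\|Z\|$ uses the comparison of Chevet and Gordon \cite{Gordon}; Collins and Yamagishi \cite{CY} also obtain sharp spectral edges by Gaussian comparison. Our contributions are the counterexample, the corrected formulas with their remainders, and a direct route to them.

Section~\ref{sec_pre} fixes the assumptions. Section~\ref{sec_result} states the results, and Section~\ref{sec_disc} discusses their scope. The proofs are in Appendix~\ref{sec_proofs}.

\section{Preliminaries}\label{sec_pre}

\subsection{Required Assumptions}

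Write $(\cA_1,n_1)=(\cA,p)$ and $(\cA_2,n_2)=(\cB,n)$. The self-consistent equations of the separable model are
\begin{equation}\label{eq_sc}
P_1=(z-g_2\cA)^{-1},\qquad P_2=(z-g_1\cB)^{-1},\qquad g_j=\tfrac1n\Tr \cA_jP_j .
\end{equation}
We take their usual solution, which is $g_j(z)=-z\mathsf M_{jc}(z^2)$ in the notation of \cite{Su,SW}. Let $\lambda_+=\sigma^2$ be the right edge of the associated spectral law. As in \cite{SW}, these objects are defined at finite $n$. Set
\[
\Pi=\diag(P_1,P_2),\qquad m_j=\frac{\Tr P_j}{n_j},\qquad \cD=m_1m_2,\qquad \alpha_j=\frac{\Tr \cA_j^2P_j^2}{n}.
\]
Thus $\cD(z)$ is the $D$-transform at $z^2$, and the detection threshold is $\gamma=\cD(\sigma)^{-1/2}$. In this notation, conditions (i)--(v) of \cite[Assumption 2.4]{Su} read as follows.

\begin{assumption}\label{assum}
Fix $0<\tau<1$ and $\varepsilon>1/6$.
\begin{itemize}
\item[(i)] $\mathcal X$ has i.i.d.\ $N(0,1/n)$ entries and is independent of $S$.
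\item[(ii)] $p/n\to\beta\in(\tau,\tau^{-1})$.
\item[(iii)] Each $\cA_j$ is positive semidefinite with $\|\cA_j\|\le\tau^{-1}$, and at least $\tau n_j$ of its eigenvalues exceed $\tau$. Both $\sigma-g_2(\sigma)\|\cA\|$ and $\sigma-g_1(\sigma)\|\cB\|$ are at least $\tau\sigma$.
\item[(iv)] $\tau^{-1}>d_1>\dots>d_r>0$, with consecutive gaps larger than $\tau$. The inequality $d_i-\gamma>n^{\varepsilon-1/3}$ holds exactly for $i\le r^+$.
\item[(v)] The $\ub_i$ and $\vb_i$ are obtained by Gram--Schmidt from the columns of independent matrices $\Gamma_1\in\mathbb R^{p\times r}$ and $\Gamma_2\in\mathbb R^{n\times r}$. Their entries are i.i.d.\ with a fixed law $\nu$ that has mean zero and variance one and satisfies a log-Sobolev inequality.
\end{itemize}
\end{assumption}

By (iv), $r$ is bounded. The log-Sobolev inequality is used only to ensure that all moments of $\nu$ are finite. For $i\le r^+$, put $\delta_i=(d_i-\gamma)^{1/2}$, which is denoted $\Delta(d_i)$ in \cite{Su}. Then
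\begin{equation}\label{eq_delta}
\delta_i\lesssim1,\qquad n^{1/12}\delta_i\to\infty .
\end{equation}
The common sign of $(\wt\ub_i,\wt\vb_i)$ is chosen so that $\ub_i^\top\wt\ub_i+\vb_i^\top\wt\vb_i\ge0$.

Throughout, $n$ is large and constants depend only on $\tau,\varepsilon,\nu$. We write $Y=O_*(a)$ if $\|Y\|_{L^q}\le C_qa$ for every finite $q$. All bounds are uniform in spectral parameters and deterministic unit vectors.

\subsection{Results Used Without Proof}

The first result concerns only the deterministic equations \eqref{eq_sc}. It is a restatement, in the variable $z$, of \cite[Theorems 2.3 and 2.4, Lemma 2.5]{Yang}; see also \cite{CH}.

\begin{proposition}\label{prop_known}
The solution of \eqref{eq_sc} is analytic for $\operatorname{Re}z>\sigma$ and has a finite limit at $\sigma$. In an eigenbasis of $\cA_j$, each diagonal entry of $P_j(z)$ equals $\int(z-x)^{-1}\mu(dx)$ for a probability measure $\mu$ on $[-\sigma,\sigma]$. At the edge, $\alpha_1(\sigma)\alpha_2(\sigma)=1$.
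\end{proposition}

We also use three classical tools.
\begin{itemize}
\item \emph{Slepian's inequality.} Of two centered Gaussian processes with equal variances, the one with pointwise larger covariances has the smaller expected supremum.
\item \emph{Gaussian concentration} \cite{Pisier}. If $f$ is $1$-Lipschitz, then $\mathbb P(f(Z)>\E f(Z)+t)\le e^{-cnt^2}$. For any Lipschitz $f$, the Poincar\'e inequality gives $\|f-\E f\|_{L^q}\le C_qn^{-1/2}\big\|\,\|\nabla f\|_F\big\|_{L^q}$.
\item \emph{Whittle's inequalities} \cite{Whittle}. If $\xi$ has i.i.d.\ entries of law $\nu$ and $a,J$ are deterministic, then $a^\top\xi=O_*(\|a\|)$ and $\xi^\top J\xi-\Tr J=O_*(\|J\|_F)$.
\end{itemize}

\section{Theoretical Guarantees}\label{sec_result}

Let $\omega\in\mathbb R^p$ and $\psi\in\mathbb R^n$ be deterministic unit vectors; they are the $\omega_I,\omega_J$ of \cite{Su}. Put
\[
S_{r^+}=\sum_{i\le r^+}d_i\ub_i\vb_i^\top,\qquad \widehat S_{r^+}=\sum_{i\le r^+}d_i\wt\ub_i\wt\vb_i^\top .
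\]

We first record what \cite[Theorem 4.2]{Su} asserts when $p=n$, $\cA=\cB=I$ and the $d_i$ are fixed. Let $Z(t)$, $0\le t\le1/n$, be a standard matrix Brownian motion. In the integrals below, $\wt d_k,\wt\ub_k,\wt\vb_k$ are the singular values and vectors of $S+Z(t)$. Define
\begin{gather*}
\mathcal R_i=\E\int_0^{1/n}\wt d_i^{\,2}\Big(\frac1n\sum_{k>r}\frac1{\wt d_i^{\,2}-\wt d_k^{\,2}}\Big)^2dt,\qquad
\mathcal S_i=\E\int_0^{1/n}\frac1n\sum_{k>r}\frac{d_i^2+\wt d_k^{\,2}}{(\wt d_i^{\,2}-\wt d_k^{\,2})^2}\,dt,\\
\Delta\ub_i^c=\sum_{k>r}\int_0^{1/n}\wt\ub_k\,\frac{\wt d_i\,\wt\ub_k^\top dZ\,\wt\vb_i+\wt d_k\,\wt\ub_i^\top dZ\,\wt\vb_k}{\wt d_i^{\,2}-\wt d_k^{\,2}} .
\end{gather*}
The three parts of that theorem assert, respectively,
\begin{align}
\E(\Delta\ub_i)_a^2&=\E(\Delta\ub_i^c)_a^2+O(n^{-2}),\qquad 1\le a\le n,\label{claim1}\\
\E(\omega^\top\Delta\ub_i)^2&=\mathcal R_i+\mathcal S_i+O(n^{-2}),\label{claim2}\\
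\E\langle\widehat S_{r^+}-S_{r^+},\omega\psi^\top\rangle^2&=\sum_{i\le r^+}d_i^2\Big[\tfrac2n(\mathcal R_i+\mathcal S_i)+(\mathcal R_i+\mathcal S_i)^2\Big]+O(n^{-5/2}).\label{claim3}
\end{align}

\begin{proposition}\label{prop_false}
Let $p=n$, $\cA=\cB=I$, $\nu=N(0,1)$, $r=r^+=2$ and $(d_1,d_2)=(20,10)$. Assumption~\ref{assum} holds, and each of \eqref{claim1}, \eqref{claim2} and \eqref{claim3} fails at leading order.
\end{proposition}

We now return to the general model. For $i\le r^+$, let $s_i>\sigma$ be the solution of $d_i^2\cD(s_i)=1$. With all functions evaluated at $s_i$, define
\begin{equation}\label{eq_FK}
b_1=\sqrt{\frac{2m_2}{|\cD'|}},\qquad b_2=\sqrt{\frac{2m_1}{|\cD'|}},\qquad
F_{j,i}=b_jP_j,\qquad K_{j,i}=b_j^2P_j^2+t_jP_j\cA_jP_j ,
\end{equation}
where the scalar $t_j$ is determined by $\Tr K_{j,i}=n_j$.

\begin{theorem}\label{thm_main}
Under Assumption~\ref{assum}, the following hold for $i\le r^+$.
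\begin{itemize}
\item[\textup{(i)}] \textbf{Mixing with other signals is negligible.} Uniformly in $\delta_i$,
\[
\E\Big(\sum_{k\le r,\ k\ne i}\omega^\top\ub_k\ub_k^\top\Delta\ub_i\Big)^2=O(n^{-2}),
\]
and likewise for the right singular vectors.
\item[\textup{(ii)}] \textbf{Local error of the singular vectors.}
\begin{align*}
\E(\omega^\top\Delta\ub_i)^2&=\tfrac1p\,\omega^\top(K_{1,i}-2F_{1,i}+I)\,\omega+O(n^{-2}\delta_i^{-7}),\\
\E(\psi^\top\Delta\vb_i)^2&=\tfrac1n\,\psi^\top(K_{2,i}-2F_{2,i}+I)\,\psi+O(n^{-2}\delta_i^{-7}).
\end{align*}
\item[\textup{(iii)}] \textbf{Error of a wavelet coefficient.}
\begin{multline*}
\E\langle\widehat S_{r^+}-S_{r^+},\omega\psi^\top\rangle^2
=\frac1{pn}\sum_{i\le r^+}d_i^2\Big[(\omega^\top K_{1,i}\omega)(\psi^\top K_{2,i}\psi)\\
-2(\omega^\top F_{1,i}\omega)(\psi^\top F_{2,i}\psi)+1\Big]+O(n^{-3}\delta_{r^+}^{-7}).
\end{multline*}
\end{itemize}
\end{theorem}

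\begin{remark}\leavevmode
\begin{itemize}
\item[(a)] \textbf{Comparison with the original statement.} By \eqref{eq_delta}, the remainder in (iii) is $o(n^{-5/2}\delta_{r^+}^{-1})$. It is therefore smaller than the one claimed in \cite{Su} over the whole range of the assumptions. The remainder in (ii) is always $o(n^{-1})$, and it is the claimed $O(n^{-2})$ when $\delta_i\asymp1$. Near the threshold it is weaker than the claimed $O(n^{-2}\delta_i^{-1})$. Part (i) is stated for the observed matrix. We make no claim about the It\^o integral that measures signal mixing in \cite{Su}.
\item[(b)] \textbf{Spatial dependence.} The matrix in (ii) is $(b_1P_1-I)^2+t_1P_1\cA P_1$. The error thus varies with the direction $\omega$ through the noise covariance, as \cite{Su} proposed. The dependence is through a rational function of $\cA$, whereas the formula in \cite{Su} is affine in $\cA$.
\item[(c)] \textbf{White noise.} If $\cA$ and $\cB$ are identities, then $K_{j,i}=I$ and $F_{j,i}=\sqrt{a_{j,i}}\,I$, where $a_{j,i}=b_j^2m_j^2$ is the usual squared overlap. The leading terms for $\Delta\ub_i$ and for a wavelet coefficient become $2(1-\sqrt{a_{1,i}})/p$ and $2\sum_id_i^2(1-\sqrt{a_{1,i}a_{2,i}})/(pn)$.
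\end{itemize}
\end{remark}

\section{Discussion and Future Directions}\label{sec_disc}

The matrices in \eqref{eq_FK} are bounded. A fixed wavelet coefficient therefore has mean squared error $O(n^{-2})$, even near the threshold. We have not addressed the risk bounds of \cite{Su}, which involve a basis learned from the data. The thresholds of that paper estimate the right side of \eqref{claim3} and its colored analogue, so it would be natural to replace them by estimates of the quantities in \eqref{eq_FK}. We also leave open the best power of $\delta_i$ in Theorem~\ref{thm_main}.

\appendix
\section{Proofs of the Main Results}\label{sec_proofs}

We begin with three lemmas about the noise alone. For $\operatorname{Re}z>\sigma$, write $\kappa=\kappa(z)=\min(1,\operatorname{Re}z-\sigma)$.

\begin{lemma}\label{lem_det}
We have $\sigma\asymp1$, $\|\Pi\|\lesssim1$, $\|\Pi'\|\lesssim\kappa^{-1/2}$ and $|1-\alpha_1\alpha_2|\gtrsim\kappa^{1/2}$. On bounded real intervals $(\sigma,C]$, we have $g_j\asymp m_j\asymp1$ and $-\cD'\asymp\kappa^{-1/2}$. Finally, $s_i-\sigma\asymp\delta_i^4$.
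\end{lemma}

\begin{proof}
For real $s\ge\sigma$, the eigenvalues of $P_j(s)$ decrease in $s$ and lie in $[1/s,1/(\tau\sigma)]$. Also $\Tr\cA_j^k\asymp n$ for fixed $k$. Hence $\alpha_1(\sigma)\alpha_2(\sigma)=1$ forces $\sigma\asymp1$, and $g_j,m_j,\alpha_j\asymp1$ on bounded intervals.

Put $h=1-\alpha_1\alpha_2$, which lies in $(0,1)$ for $s>\sigma$. Differentiating \eqref{eq_sc} gives
\begin{equation}\label{eq_Pprime}
-P_1'=P_1^2-g_2'P_1\cA P_1,\qquad -g_1'=\tfrac1n\Tr\cA P_1^2-\alpha_1g_2',
\end{equation}
and the symmetric identities. Solving the linear system gives $-g_j'\asymp1/h$ on bounded intervals. Then $\|\Pi'\|$, $-m_j'$ and $-\alpha_j'$ are all of order $1/h$. Thus $hh'\asymp1$, and $h(\sigma)=0$ yields $h\asymp\kappa^{1/2}$.

By Proposition~\ref{prop_known}, the eigenvalues of $\Pi(z)$ and $\Pi'(z)$ are dominated in modulus by those at $\sigma+\kappa$. This gives the bounds for complex $z$. Lastly, $m_j(s)\le1/(s-\sigma)$ shows that $s_i$ is bounded, and
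\[
\delta_i^2\asymp\gamma^{-2}-d_i^{-2}=\cD(\sigma)-\cD(s_i)\asymp(s_i-\sigma)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_edge}
$\E\|Z\|\le\sigma+O(n^{-1/2})$, and $\mathbb P(\|Z\|\ge\sigma+n^{-1/3})\le e^{-cn^{1/3}}$.
\end{lemma}

\begin{proof}
For unit vectors $x,y$, put $a=\cA^{1/2}x$ and $b=\cB^{1/2}y$. Let $\zeta_0\in\mathbb R$, $\zeta_1\in\mathbb R^p$ and $\zeta_2\in\mathbb R^n$ have independent $N(0,1/n)$ entries, independent of $\mathcal X$. Consider the processes
\[
a^\top\mathcal Xb+\|a\|\|b\|\zeta_0\qquad\text{and}\qquad \|b\|\,\zeta_1^\top a+\|a\|\,\zeta_2^\top b .
\]
The first covariance minus the second is $\frac1n(\|a\|\|a'\|-a^\top a')(\|b\|\|b'\|-b^\top b')$. This is nonnegative and vanishes on the diagonal. By Jensen's and Slepian's inequalities, $\E\|Z\|$ is at most the expected supremum of the second process.

Evaluate $P_j,g_j$ at $\sigma$, and let $\theta=\max_j\zeta_j^\top\cA_jP_j\zeta_j/g_j$. Both ratios have mean one and variance $O(1/n)$, so $\E\sqrt\theta\le1+O(n^{-1/2})$. By Cauchy--Schwarz,
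\[
(\zeta_1^\top a)^2\le\theta g_1\,x^\top P_1^{-1}x=\theta g_1(\sigma-g_2\|a\|^2),
\]
and similarly for $\zeta_2^\top b$. By Cauchy--Schwarz in $\mathbb R^2$, the second process is then at most
\[
\sqrt\theta\Big[\sqrt{g_1\|b\|^2}\sqrt{\sigma-g_2\|a\|^2}+\sqrt{\sigma-g_1\|b\|^2}\sqrt{g_2\|a\|^2}\Big]\le\sigma\sqrt\theta .
\]
The tail bound follows from Gaussian concentration.
\end{proof}

From now on, $\operatorname{Re}z\ge s_*:=(\sigma+s_{r^+})/2$. By \eqref{eq_delta} and Lemma~\ref{lem_det}, $n^{1/3}\kappa\to\infty$ uniformly on this half-plane. Let $\chi$ be the function of $\|Z\|$ that equals $1$ up to $\sigma+n^{-1/3}$, equals $0$ beyond $\sigma+2n^{-1/3}$, and is linear in between. Define
\[
H=\begin{pmatrix}0&Z\\ Z^\top&0\end{pmatrix},\qquad G(z)=\chi\cdot(z-H)^{-1}=\begin{pmatrix}G_{11}&G_{12}\\ G_{21}&G_{22}\end{pmatrix}.
\]
Then $G$ is analytic and symmetric, and $\|G\|\le2/(\operatorname{Re}z-\sigma)$. In resolvent identities and in derivatives with respect to $Z$, the cutoff creates polynomially bounded terms supported on the event in Lemma~\ref{lem_edge}. These are $O_*(n^{-C})$ for every $C$, and we omit them.

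\begin{lemma}\label{lem_res}
For deterministic $x,y,J$ of bounded norm,
\begin{align*}
\|\E G-\Pi\|&=O(n^{-1}\kappa^{-1}),& \|Gx\|&=O_*(\kappa^{-1/4}),\\
\Tr J(G-\Pi)&=O_*(\kappa^{-5/4}),& x^\top(G-\Pi)y&=O_*(n^{-1/2}\kappa^{-1/4}).
\end{align*}
\end{lemma}

\begin{proof}
Put $\Xi=\E G-\Pi$. For a small constant $c_0\le1$ and some $s\ge s_*$, suppose that
\begin{equation}\label{eq_boot}
\|\Xi(z)\|\le c_0\kappa(z)^{1/2}\qquad\text{whenever }\operatorname{Re}z\ge s .
\end{equation}
This holds for large $s$. We show that it implies the four bounds on the same half-plane. The first bound improves \eqref{eq_boot} to $o(\kappa^{1/2})$. Since $\Xi$ is uniformly continuous on $\operatorname{Re}z\ge s_*$, the hypothesis \eqref{eq_boot} then propagates down to $s=s_*$.

\emph{Concentration.} With $t=\operatorname{Re}z$, the spectral theorem gives
\[
G(z)^*G(z)\preceq G(t)^2\preceq3\kappa^{-1}\big(G(t)-G(t+\kappa)\big).
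\]
So $\E\|Gx\|^2\lesssim\kappa^{-1/2}$ by \eqref{eq_boot} and Lemma~\ref{lem_det}. The gradient of $\|Gx\|$ in $Z$ is $O(\kappa^{-1}\|Gx\|)$, and $n^{-1/2}\kappa^{-1}\to0$. The Poincar\'e inequality therefore gives $\|Gx\|=O_*(\kappa^{-1/4})$, and hence $\|G\|_F=O_*(n^{1/2}\kappa^{-1/4})$. The gradients of $x^\top Gy$ and $\Tr JG$ are $O(\|Gx\|\|Gy\|)$ and $O(\kappa^{-1}\|G\|_F)$. Thus
\begin{equation}\label{eq_conc}
x^\top(G-\E G)y=O_*(n^{-1/2}\kappa^{-1/2}),\qquad \Tr J(G-\E G)=O_*(\kappa^{-5/4}).
\end{equation}
In particular, $x^\top Gy=O_*(1)$.

\emph{Integration by parts.} Let $\cL(M)=\frac1n\diag\big(\Tr(\cB M_{22})\cA,\ \Tr(\cA M_{11})\cB\big)$, and let $\dot H$ be an independent copy of $H$. By \eqref{eq_sc} and the covariance of $Z$,
\[
G-\Pi=\Pi\big(H-\cL(\Pi)\big)G,\qquad
\E_{\dot H}[\dot HG\dot H]=\cL(G)+\frac1n\begin{pmatrix}0&\cA G_{12}\cB\\ \cB G_{21}\cA&0\end{pmatrix}.
\]
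Put $Y=x^\top(G-\Pi)y$ and $w=\Pi x$. The derivative of $G$ in the direction $\dot H$ is $\partial_{\dot H}G=G\dot HG$. For Lipschitz $f=f(Z)$, Gaussian integration by parts gives
\begin{equation}\label{eq_ibp}
\E[fY]=\E\big[f\cdot\big(w^\top\cL(G-\Pi)Gy+O_*(n^{-1}\kappa^{-1/2})\big)\big]+\E\big[(\partial_{\dot H}f)\,w^\top\dot HGy\big].
\end{equation}

\emph{The mean.} Take $f=1$. By \eqref{eq_conc}, factoring the expectation costs $O(n^{-3/2}\kappa^{-7/4})$, which is $O(n^{-1}\kappa^{-1/2})$. Hence
\[
\Xi=\Pi\cL(\Xi)\Pi+O(\eta),\qquad\eta:=\|\Xi\|^2+n^{-1}\kappa^{-1/2}.
\]
The traces $\theta_j=\frac1n\Tr\cA_j\Xi_{jj}$ thus satisfy $\theta_1=\alpha_1\theta_2+O(\eta)$ and $\theta_2=\alpha_2\theta_1+O(\eta)$. Lemma~\ref{lem_det} gives $\theta_j=O(\kappa^{-1/2}\eta)$. So $\|\Xi\|\le C\kappa^{-1/2}\eta$, with $C$ independent of $c_0$. Choosing $c_0\le1/(2C)$ absorbs the quadratic term and proves the first bound. The trace bound then follows from \eqref{eq_conc}.

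\emph{The last bound.} Take $f=\overline Y|Y|^{2q-2}$ with $q$ a positive integer. The factor multiplying $f$ in the first term on the right of \eqref{eq_ibp} is $O_*(n^{-1}\kappa^{-5/4})$. In the second term, $\partial_{\dot H}Y=(Gx)^\top\dot HGy$. Averaging over $\dot H$ produces $1/n$ times products of two bilinear forms. One pairs the deterministic vector $w$ with $Gx$, $Gy$ or a conjugate, and is $O_*(1)$. The other pairs two resolvent vectors, and is $O_*(\kappa^{-1/2})$. H\"older's inequality now gives
\[
\|Y\|_{L^{2q}}^2\le C_q\big(n^{-1}\kappa^{-5/4}\|Y\|_{L^{2q}}+n^{-1}\kappa^{-1/2}\big).
\]
Since $\kappa\ge n^{-1/2}$, this yields $Y=O_*(n^{-1/2}\kappa^{-1/4})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_false}}

\begin{proof}
Here $\sigma=2$ and $g_j(\sigma)=\gamma=1$, so Assumption~\ref{assum} holds with $\tau=1/25$ and $\varepsilon=1/4$. To keep this proof independent of Theorem~\ref{thm_main}, we use the following limits in probability for square white noise of variance $\theta/n$, where $0<\theta\le1$ \cite{BGN}:
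\[
\wt d_i\to d_i+\theta/d_i,\qquad
(\ub_k^\top\wt\ub_i)^2,\ (\vb_k^\top\wt\vb_i)^2\to(1-\theta d_i^{-2})\mathbf 1_{k=i}\qquad(i,k\le2).
\]
The symmetrized law of the remaining singular values tends to the semicircle law $\mu_\theta$ of variance $\theta$.

\textbf{Step 1: The true values.}
By L\'evy's maximal inequality, $\sup_t\|Z(t)\|\le3$ with probability tending to one. On this event, apply the $\sin\Theta$ bound to the symmetric dilations. The sine of the angle between $(\wt\ub_i,\wt\vb_i)$ and $(\ub_i,\vb_i)$ is at most $3/7$ at all times. So the sign selected by continuity in \cite{Su} agrees with ours, and both overlaps are positive.

The model is invariant under left and right rotations. By bounded convergence, for all $\omega,\psi$,
\begin{align}
n\,\E(\omega^\top\Delta\ub_i)^2&=\E\|\Delta\ub_i\|^2\to2\Big(1-\sqrt{1-d_i^{-2}}\Big)<1.01\,d_i^{-2},\label{eq_true2}\\
n^2\,\E\langle\widehat S_{r^+}-S_{r^+},\omega\psi^\top\rangle^2&=\E\|\widehat S_{r^+}-S_{r^+}\|_F^2\to\sum_{i=1}^22d_i^2\cdot d_i^{-2}=4.\label{eq_true3}
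\end{align}

\textbf{Step 2: Failure of \eqref{claim2} and \eqref{claim3}.}
Replacing each $\wt d_k$, $k>2$, by zero can only decrease $\mathcal R_i$ and $\mathcal S_i$. Moreover $\E\wt d_i(t)\le d_i+2+o(1)$ uniformly in $t$. By Jensen's inequality,
\[
\liminf n(\mathcal R_i+\mathcal S_i)\ge\frac1{(d_i+2)^2}+\frac{d_i^2}{(d_i+2)^4}>1.17\,d_i^{-2}\qquad(d_i=10,\ 20).
\]
Thus \eqref{claim2} contradicts \eqref{eq_true2}. Likewise, \eqref{claim3} would make the limit in \eqref{eq_true3} at least $4.68$.

\textbf{Step 3: Failure of \eqref{claim1}.}
Stop the integral defining $\Delta\ub_i^c$ when $\|Z(t)\|$ reaches $3$. In the time variable $\theta=nt$, its total quadratic variation grows until then at the bounded rate
\[
\frac1n\sum_{k>2}\frac{\wt d_i^{\,2}+\wt d_k^{\,2}}{(\wt d_i^{\,2}-\wt d_k^{\,2})^2}\ \longrightarrow\ \int\frac{\mu_\theta(dx)}{(d_i+\theta/d_i-x)^2}=\frac1{d_i^2-\theta}.
\]
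The stopped integral has bounded fourth moment, and it equals $\Delta\ub_i^c$ with probability tending to one. Therefore
\[
\liminf\E\|\Delta\ub_i^c\|^2\ge-\log(1-d_i^{-2})>2\Big(1-\sqrt{1-d_i^{-2}}\Big)=\lim\E\|\Delta\ub_i\|^2 .
\]
This contradicts the sum of \eqref{claim1} over $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

\begin{proof}
Let $\xi$ be the vector of all entries of $\Gamma_1$ and $\Gamma_2$. Let $\ub_i^0$ and $\vb_i^0$ be the $i$-th columns of $\Gamma_1/\sqrt p$ and $\Gamma_2/\sqrt n$. With $\Sigma=\diag(d_1,\dots,d_r)$, put
\[
\Gamma=\diag\Big(\frac{\Gamma_1}{\sqrt p},\frac{\Gamma_2}{\sqrt n}\Big),\qquad
W=\diag\big([\ub_1\cdots\ub_r],[\vb_1\cdots\vb_r]\big),\qquad
D=\begin{pmatrix}0&\Sigma\\ \Sigma&0\end{pmatrix}.
\]
The dilation of $\wt S$ is $\wt H=H+WDW^\top$. Gram--Schmidt gives $W=\Gamma T$, where $T$ is the inverse Cholesky factor of $\Gamma^\top\Gamma$. Near the identity, $T$ is a smooth function of $\Gamma^\top\Gamma$. Define the $2r\times2r$ matrices
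\[
M=W^\top GW,\quad M_0=\diag(m_1I_r,m_2I_r),\quad L=(D^{-1}-M)^{-1},\quad L_0=(D^{-1}-M_0)^{-1}.
\]
The matrix $L_0$ is a direct sum of $2\times2$ blocks. On the coordinates $\{k,r+k\}$ it equals
\begin{equation}\label{eq_L0}
\frac1{1-d_k^2\cD}\begin{pmatrix}d_k^2m_2&d_k\\ d_k&d_k^2m_1\end{pmatrix}.
\end{equation}

\medskip
\textbf{Step 1: An exact formula for the singular vectors.}

Fix $i\le r^+$ and write $\delta=\delta_i$. Let $\mathcal C_i$ be the circle of radius $c(s_i-\sigma)\asymp\delta^4$ about $s_i$, for a small constant $c$. We write $\oint$ for the integral over $\mathcal C_i$ divided by $2\pi\mathrm i$. On the enclosed disc, $\kappa\asymp\delta^4$, and Cauchy's estimate gives $|\cD''|\lesssim\delta^{-6}$. For small $c$, Lemma~\ref{lem_det} and the gaps between the $d_k$ give on this disc
\[
|1-d_i^2\cD(z)|\asymp\delta^{-2}|z-s_i|,\qquad |1-d_k^2\cD(z)|\gtrsim1\quad(k\ne i).
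\]
On $\mathcal C_i$, the $i$-th block of $L_0$ is therefore $O(\delta^{-2})$ and the other blocks are $O(1)$.

Apply Whittle's inequality conditionally on $Z$, and then Lemma~\ref{lem_res}. We obtain
\begin{equation}\label{eq_small}
\|\Gamma^\top\Gamma-I\|+\sup_{\mathcal C_i}\|\Gamma^\top G\Gamma-M_0\|=O_*(n^{-1/2}\delta^{-1}).
\end{equation}
Here the supremum is bounded, by Cauchy's formula, by an average over the circle of twice the radius. Let $\cE$ be the event that $\chi=1$ and that the left side of \eqref{eq_small} is at most $n^{-1/8}\delta_i^2$ for every $i\le r^+$. Since $n^{-1/2}\delta^{-3}\le n^{-1/4}$, we have $\mathbb P(\cE^c)=O(n^{-C})$ for every $C$. The random variables in the theorem are bounded, so we may work on $\cE$. There $\|M-M_0\|=o(\delta^2)$ and $\|L-L_0\|=o(\delta^{-2})$ on $\mathcal C_i$.

Let $s$ be either real point of $\mathcal C_i$. Compute the inertia of $\big(\begin{smallmatrix}s-H&W\\ W^\top&D^{-1}\end{smallmatrix}\big)$ from each of its two Schur complements. This shows that $s$ is not an eigenvalue of $\wt H$, and that the number of eigenvalues above $s$ is the number of negative eigenvalues of $D^{-1}-M(s)$, minus $r$. Replacing $M$ by $M_0$ does not change this count, because $\|L_0\|\|M-M_0\|<1$. The count is thus $\#\{k:d_k^2\cD(s)>1\}$, which is $i$ at the left point and $i-1$ at the right point. So $\mathcal C_i$ encloses exactly one eigenvalue of $\wt H$, namely the $i$-th singular value of $\wt S$.

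Put $\wt\xb_i=(\wt\ub_i;\wt\vb_i)$ and $\xb_i=(\ub_i;\vb_i)=W\eb$, where $\eb=\eb_i+\eb_{r+i}$ satisfies $D\eb=d_i\eb$. The resolvent identity gives $(z-\wt H)^{-1}W=GWLD^{-1}$, and $\oint(z-\wt H)^{-1}=\frac12\wt\xb_i\wt\xb_i^\top$. Using also $ML=D^{-1}L-I$, we find
\[
\tfrac12\wt\xb_i(\wt\xb_i^\top\xb_i)=d_i^{-1}\oint GWL\eb,\qquad
\tfrac12(\wt\xb_i^\top\xb_i)^2=d_i^{-2}N,\quad N:=\oint\eb^\top L\eb .
\]
With our sign convention, this says
\begin{equation}\label{eq_exact}
\wt\xb_i=\oint G\Gamma\hb,\quad \hb:=\sqrt{2/N}\;TL\eb,\qquad\text{while}\qquad\xb_i=\Gamma T\eb .
\end{equation}

Define $N_0$ and $\hb_0$ by replacing $(T,L)$ with $(I,L_0)$. By \eqref{eq_L0} and $d_i^{-1}=\sqrt{m_1m_2}$ at $s_i$, the residue of $L_0\eb$ at $s_i$ is
\[
|\cD'|^{-1}(\sqrt{m_1}+\sqrt{m_2})\,(\sqrt{m_2}\,\eb_i+\sqrt{m_1}\,\eb_{r+i}).
\]
Hence $N_0=(\sqrt{m_1}+\sqrt{m_2})^2/|\cD'|\asymp\delta^2$, and $N=(1+o(1))N_0>0$ on $\cE$. Moreover $\oint G\Gamma\hb_0$ is exactly the vector $(\wt\ub_i^0;\wt\vb_i^0)$ in \eqref{eq_idea}.

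\medskip
\textbf{Step 2: Proof of (i).}

By \eqref{eq_exact}, $W^\top\wt\xb_i=\sqrt{2/N}\oint ML\eb$, and
\[
ML\eb=M_0L_0\eb+(I+M_0L_0)(M-M_0)L\eb .
\]
Consider the coordinates $k$ and $r+k$ with $k\ne i$. The first term vanishes there. The second is $O_*(n^{-1/2}\delta^{-3})$ on $\cE$, by \eqref{eq_small}. The contour has length $O(\delta^4)$ and $N^{-1/2}=O(\delta^{-1})$. So $\ub_k^\top\wt\ub_i$ and $\vb_k^\top\wt\vb_i$ are $O_*(n^{-1/2})$. The same bound holds for $\omega^\top\ub_k$ and $\psi^\top\vb_k$, since $W=\Gamma T$. This proves (i).

\medskip
\textbf{Step 3: The substitution \eqref{eq_idea}.}

Call a random variable \emph{regular with principal value $\rho_0$} if on $\cE$ it equals
\begin{equation}\label{eq_reg}
\rho_0+\ell+O_*(n^{-1}\delta^{-7}),\qquad \ell=\xi^\top J\xi-\Tr J .
\end{equation}
Here $\rho_0$ is deterministic and bounded, and $J$ is a function of $Z$ with $\|J\|=O(n^{-1}\delta^{-6})$ and $\|J\|_F=O_*(n^{-1/2}\delta^{-3})$. Whittle's inequality gives $\ell^2=O_*(n^{-1}\delta^{-6})$. By Taylor's formula, regularity is preserved by products and by functions with bounded derivatives up to order two. It is also preserved by the integral $\delta^{-4}\oint$, and it persists if $\delta$ is decreased in \eqref{eq_reg}.

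By Lemma~\ref{lem_res}, the entries of $\delta^{-2}(\Gamma^\top\Gamma-I)$ and $\delta^{-2}(\Gamma^\top G\Gamma-M_0)$ are regular with principal value zero. The remainder in \eqref{eq_reg} accounts for $\delta^{-2}\Tr(G_{jj}-P_j)/n_j$. The same follows for $\delta^{-2}(T-I)$ and $\delta^{-2}(M-M_0)$. In turn, the entries of
\[
\delta^2L=\big(I-L_0(M-M_0)\big)^{-1}\delta^2L_0,\qquad \delta^{-2}N,\qquad \delta^3\hb
\]
are regular, with principal values $\delta^2L_0$, $\delta^{-2}N_0$ and $\delta^3\hb_0$.

Take $y=(\omega;0)$, which we call \emph{left}, or $y=(0;\psi)$, which we call \emph{right}. By \eqref{eq_exact},
\begin{equation}\label{eq_forms}
\sqrt n\,y^\top\wt\xb_i=\sum_{k=1}^{2r}\delta^{-4}\oint(\delta^3\hb)_k\,\big[\delta\sqrt n\,y^\top G\Gamma\eb_k\big],\qquad
\sqrt n\,y^\top\xb_i=\sum_{k=1}^{2r}(T\eb)_k\,\big[\sqrt n\,y^\top\Gamma\eb_k\big].
\end{equation}
Each square bracket is a linear form $a^\top\xi$, where $a$ depends only on $Z$. Write $G=\Pi+(G-\Pi)$. By Lemma~\ref{lem_res}, $a$ is a deterministic vector of bounded norm plus a vector whose entries are $O_*(n^{-1/2})$. Since $\Pi$ is block diagonal, the deterministic parts of left and right forms have disjoint supports. With $\circ$ denoting the entrywise product, it follows that
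\begin{equation}\label{eq_had}
\|a\|=O_*(1),\qquad \|a\circ a'\|=O_*(n^{-1/2})\quad\text{if $a$ is left and $a'$ is right.}
\end{equation}

Let $Q=\prod_la_l^\top\xi$ be a product of two such forms, or of two left and two right forms. We claim that, for $\ell$ as in \eqref{eq_reg},
\begin{equation}\label{eq_dec}
\E[\ell Q]=O(n^{-1}\delta^{-6}).
\end{equation}
Condition on $Z$ and apply the moment--cumulant formula. It gives a sum over partitions of the factors of $\xi$, two of which come from $\ell$. Each block identifies its indices and carries a cumulant of $\nu$. Since $\nu$ is centered, there are no singletons. Since $\ell$ is centered, its two factors do not form a block by themselves.

An entrywise product of some of the $a_l$ has Euclidean norm at most the product of their norms. If it has at least two factors, the same bound holds for the sum of the moduli of its entries. So a partition contributes $O(\|J\|\prod_l\|a_l\|)$, unless the two factors of $\ell$ form a block with exactly one $a_l$. In that case $Q$ has four factors and the other three form one block. The contribution is then a constant times
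\[
\Big(\sum_tJ_{tt}a_{l,t}\Big)\Big(\sum_t\prod_{m\ne l}a_{m,t}\Big)=O_*(n^{-1/2}\delta^{-3})\cdot O_*(n^{-1/2}).
\]
Here we used \eqref{eq_had} and the fact that the three remaining forms include a left one and a right one. This proves \eqref{eq_dec}.

Now multiply two of the expressions in \eqref{eq_forms}, or two left and two right ones, and take expectations. The product of the coefficients is regular. By \eqref{eq_dec} and H\"older's inequality, replacing it by its principal value costs $O(n^{-1}\delta^{-7})$. This replacement is the substitution \eqref{eq_idea}. When several indices $i$ occur, we use $\delta_{r^+}$ in \eqref{eq_reg}. After removing the factors $\sqrt n$, the substitution changes the left sides of (ii) by $O(n^{-2}\delta_i^{-7})$ and that of (iii) by $O(n^{-3}\delta_{r^+}^{-7})$.

\medskip
\textbf{Step 4: Proof of (ii).}

We evaluate at $z=s_i$. The formulas $G_{11}=z(z^2-ZZ^\top)^{-1}$ and $G_{12}=(z^2-ZZ^\top)^{-1}Z$ give
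\[
2G_{11}^2=\frac{G_{11}}z-G_{11}',\qquad 2G_{12}G_{21}=-\frac{G_{11}}z-G_{11}',\qquad 2G_{11}G_{12}=2G_{12}G_{22}=-G_{12}' .
\]
Write $\E_\xi$ for expectation given $Z$. Then $p\,\E_\xi\ub_i^0\ub_i^{0\top}=I$, and
\begin{equation}\label{eq_cov}
p\,\E_\xi\wt\ub_i^0\ub_i^{0\top}=b_1G_{11},\qquad
p\,\E_\xi\wt\ub_i^0\wt\ub_i^{0\top}=\frac{b_1^2}2\Big(\frac{G_{11}}z-G_{11}'\Big)-\frac{p\,b_2^2}{2n}\Big(\frac{G_{11}}z+G_{11}'\Big).
\end{equation}
We have $b_j\asymp\delta$. By Cauchy's formula, the bounds of Lemma~\ref{lem_res} for $G-\Pi$ hold for $G'-\Pi'$ with an extra factor $\delta^{-4}$. Replacing $G_{11}$ by $P_1$ in a quadratic form of \eqref{eq_cov} therefore produces an error with
\begin{equation}\label{eq_err}
\text{mean }O(n^{-1}\delta^{-6})\qquad\text{and size }O_*(n^{-1/2}\delta^{-3}).
\end{equation}

The first matrix in \eqref{eq_cov} becomes $F_{1,i}$. By \eqref{eq_Pprime} and $P_1/z=P_1^2-(g_2/z)P_1\cA P_1$, the second becomes $b_1^2P_1^2$ plus a multiple of $P_1\cA P_1$. To find its trace, note that \eqref{eq_sc} gives $\Tr P_1-\Tr P_2=(p-n)/z$. The trace is thus
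\[
\frac p2\Big[b_1^2\Big(\frac{m_1}z-m_1'\Big)-b_2^2\Big(\frac{m_2}z+m_2'\Big)\Big]=-p\,\frac{m_1'm_2+m_1m_2'}{|\cD'|}=p .
\]
So the second matrix becomes $K_{1,i}$. Expanding $\E(\omega^\top\wt\ub_i^0-\omega^\top\ub_i^0)^2$ proves (ii) for the left vectors. The argument for the right vectors is symmetric.

\medskip
\textbf{Step 5: Proof of (iii).}

The conditional covariance of $\omega^\top\wt\ub_i^0$ and $\psi^\top\wt\vb_i^0$ is $-\frac12(b_1^2/p+b_2^2/n)\,\omega^\top G_{12}'\psi$. The other left--right covariances are $O(\delta/n)$ times $\omega^\top G_{12}\psi$. Since $\Pi_{12}=0$, all of them are $n^{-1}O_*(n^{-1/2}\delta^{-3})$.

Now take $\delta=\delta_{r^+}$ and expand
\[
\Big(\sum_{i\le r^+}d_i\big[(\omega^\top\wt\ub_i^0)(\psi^\top\wt\vb_i^0)-(\omega^\top\ub_i^0)(\psi^\top\vb_i^0)\big]\Big)^2 .
\]
Each term is a product of a left and a right form with index $i$, and a left and a right form with index $k$. Given $Z$, its expectation is the sum of three pairings and one fourth-cumulant term. The cumulant term is $O_*(n^{-3})$ by \eqref{eq_had}, which also holds at $z=s_i$. The two left--right pairings are $O_*(n^{-3}\delta^{-6})$ by the preceding paragraph.

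The remaining pairing is a left--left covariance times a right--right covariance. It vanishes for $i\ne k$, because the forms then involve different columns of $\Gamma$. For $i=k$, \eqref{eq_err} shows that its expectation is the product of the deterministic values from Step 4, up to $O(n^{-3}\delta^{-6})$. Summing these products gives (iii).
\end{proof}

\end{document}
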